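# Minimax spectral density estimation for linear processes under joint Besov and coefficient-decay conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang (2019) bounded the mean integrated squared error (MISE) of wavelet spectral estimators by $(\ln n/n)^{2s/(2s+1)}$. They assumed Besov smoothness $s$ of the spectrum and an $\ell_1$ tail of order $m^{-a}$, $a>1$, for the filter. We determine what these two conditions permit jointly, for i.i.d. sub-Gaussian innovations and spectra bounded above and away from zero. In their parameter range the minimax MISE has exact order $n^{-2\nu/(2\nu+1)}$, where $\nu=\max(s,a+1/2)$. If $s<a+1/2$, every sign-preserving shrinkage of the empirical wavelet coefficients misses this rate by a power of $n$. More generally, we find the minimax $L_r$ rate, within a factor $(\ln n)^2$, for all $a,s>0$, $0<p,q\le\infty$ and $2\le r<\infty$. In a mixed regime this rate is polynomially faster than the rate given by either condition alone. In a seasonal regime it is governed by an uncertainty inequality. One estimator attains all these rates, given only bounds on the spectrum and on the sub-Gaussian constant; it is not a polynomial-time procedure. We also find the exact rate of the best estimator that is quadratic in the data. The lower bounds use Gaussian innovations.

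**Short title:** Spectral estimation under two conditions

**2010 Mathematics Subject Classification:** Primary 62M15; Secondary 62G05, 62C20

**Keywords:** Besov spaces; linear processes; minimax lower bounds; spectral density; uncertainty principle; wavelet shrinkage.

## 1 Introduction

The regularity of a stationary time series can be described in two ways. In the lag domain one asks that the autocovariances, or the coefficients of a linear filter, be summable at a given rate, as in Parzen (1957). In the frequency domain one places the spectral density in a smoothness class; see Bentkus (1985) and Golubev et al. (2010) for minimax theory.

Each description has its own nonlinear estimators. Besov smoothness leads to wavelet thresholding and model selection, studied by Neumann (1996), Comte (2001), Fryzlewicz et al. (2008) and Bigot et al. (2009). Sparsity in the lags leads to thresholding of sample autocovariances, studied by Paparoditis and Politis (2012) and Xiao and Wu (2012).

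Li and Zhang (2019) impose both descriptions at once. They use the lag condition to control a Bartlett approximation, and they judge their rate against the regression lower bound for the Besov ball. However, the lag condition also shrinks the parameter space, so that lower bound need not apply. We ask what the correct benchmark is, and how close wavelet and linear methods come to it. Besides the MISE we treat $L_r$ losses, which give more weight to spectral peaks. The main new phenomena occur for $s>a$, where the two conditions interact.

For a Besov ball alone, the rates in the Gaussian sequence model are those of Donoho et al. (1995) and Donoho and Johnstone (1998). Applied to Fourier coefficients, the latter theory also gives the squared-error rate for a weighted $\ell_1$ ball alone. Recent work on such Wiener or Barron classes includes Ma and Yang (2026) on regression and Moeller (2026) on Gelfand and sampling numbers. We know of no earlier determination of estimation rates for the intersection.

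Our construction uses Maurey's empirical method (Pisier, 1981), minimum distance tests in the manner of Yatracos (1985), constrained $\ell_1$ minimization as in Candès and Tao (2007), and rank-dependent thresholds as in Abramovich et al. (2006). The seasonal examples are smoothed Dirac combs, the extremal signals of Donoho and Stark (1989).

Section 2 sets up the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 Linear processes

We observe $X=(X_1,\dots,X_n)^T$, where $X_l=\sum_{i\ge0}\varphi_iZ_{l-i}$. The autocovariances are $\gamma(h)$ and the spectral density is $f(w)=(2\pi)^{-1}|\sum_i\varphi_ie^{\mathbf iiw}|^2$. Fix $a>0$, $M\ge1$ and $K\ge2$.

**A1:** $\sum_{i\ge m}|\varphi_i|\le Mm^{-a}$ for all $m\ge1$.

**A2:** The $Z_l$ are i.i.d., with mean zero, variance one and $E\exp(Z_1^2/K^2)\le2$.

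These are the first two assumptions of Li and Zhang, with the constants made uniform. They require $a>1$, which we do not.

### 2.2 Fourier blocks and wavelets

Norms and inner products on $[-\pi,\pi]$ refer to $dw/2\pi$. Write $c_h(g)$ for the Fourier coefficients of $g$, and put $\|g\|_A=\sum_h|c_h(g)|$. The Toeplitz matrix $\mathbf T(g)=(c_{l-l'}(g))_{l,l'\le n}$ satisfies
$$\|\mathbf T(g)\|\le\|g\|_\infty,\qquad \|\mathbf T(g)\|_{HS}^2\le n\|g\|_2^2 .$$

Fix a smooth even function $0\le\chi\le1$ that equals one on $[-3/4,3/4]$ and vanishes outside $(-1,1)$. Put $\chi_0(h)=\chi(h)$ and $\chi_j(h)=\chi(h/2^j)-\chi(h/2^{j-1})$ for $j\ge1$. The blocks of $f$ are
$$F_j(w)=\sum_h\chi_j(h)c_h(f)e^{\mathbf ihw}.$$
On the *flat band* $2^{j-1}\le|h|\le\frac34 2^j$, the multiplier $\chi_j$ equals one and all the others vanish.

We use two classical facts about trigonometric polynomials $u$ of degree $O(T)$. For $0<\theta\le\theta'\le\infty$,
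$$\Big(\frac1T\sum_{i=1}^T|u(2\pi i/T)|^\theta\Big)^{1/\theta}\le C\|u\|_\theta,\qquad \|u\|_{\theta'}\le CT^{1/\theta-1/\theta'}\|u\|_\theta.\tag{2.1}$$
See Lubinsky et al. (1987) and Schmeisser and Triebel (1987, Chapter 3).

Let $\{1,\Psi_{jk}\}$ be a periodized real orthonormal wavelet basis whose mother wavelet satisfies
$$|\hat\psi(x)|\le C\min(|x|,|x|^{-1}).\tag{2.2}$$
The Haar, Franklin, Meyer and Daubechies wavelets all qualify. Put $\hat\beta_{jk}=\langle I_n,\Psi_{jk}\rangle$, where $I_n$ is the periodogram of the mean-centered data.

An estimator $\tilde f$ is a *sign-preserving wavelet rule* if $\langle\tilde f,\Psi_{jk}\rangle\hat\beta_{jk}\ge0$ for all $j,k$. This covers hard, soft and block thresholding with arbitrary data-dependent thresholds. In particular it covers the estimators of Li and Zhang.

### 2.3 Spectral density function spaces

Fix $s>0$, $0<p,q\le\infty$ and $0<\tau_1<1/(2\pi)<\tau_2<\infty$.

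**A3:** $\|f\|_{B^s_{p,q}}:=\big\|(2^{js}\|F_j\|_p)_{j\ge0}\big\|_{\ell_q}\le M$.

**A4:** $\tau_1\le f\le\tau_2$.

For $p,q\ge1$ the norm in **A3** is equivalent to the usual wavelet sequence norm. For $2\le r<\infty$ define
$$R_r(\tilde f)=\sup\big(E\|\tilde f-f\|_r^2\big)^{1/2},$$
where the supremum is over all processes satisfying **A1**–**A4**. Thus $R_2^2$ is the maximal MISE, up to a factor $2\pi$.

Put
$$b=a+\tfrac12,\qquad \nu=\max(s,b),\qquad \nu_\infty=\max(a,s-1/p).$$
The rates are described by two exponents. The first is
$$\kappa=\min_{y\ge0}\Big\{\frac yr+x(y)\Big\},\qquad x(y)=\max\Big\{\frac{s-y/p}{2s+1},\ \frac{b-y/2}{2b+1},\ \frac{\nu_\infty}{2\nu_\infty+1}\Big\}.\tag{2.3}$$
The second is
$$\nu_r=\min_{0\le y\le1}\Big\{\frac yr+\max(a,s-y/p)\Big\}
=\begin{cases}\max(a,s),&p\ge r,\\[2pt] \max\{a,\ a+\frac pr(s-a),\ s-\frac1p+\frac1r\},&p<r.\end{cases}\tag{2.4}$$

Let $r_s=p(2s+1)$ and $r_b=4a+4$. Define $r_*=r_s$ if $s>b$, $r_*=r_b$ if $s<b$, and $r_*=\max(r_s,r_b)$ if $s=b$. The function $x$ is convex, and its right derivative at zero is $-1/r_*$. Hence $\kappa=\nu/(2\nu+1)$ when $r<r_*$, while for $r\ge r_*$ the minimum in (2.3) is attained at some $y>0$.

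### 2.4 The estimator

Let $2^J\le n/2<2^{J+1}$. For $0\le j\le J$ put
$$Y_j(w)=\frac1{2\pi}\sum_h\chi_j(h)\tilde\gamma(h)e^{\mathbf ihw},\qquad \tilde\gamma(h)=\frac1{n-|h|}\sum_{l=1}^{n-|h|}X_lX_{l+|h|}.$$
Then $EY_j=F_j$. We treat each level separately, on the grid $\mathbb G$ of the $N=2^{j+2}$ multiples of $2\pi/N$.

For a function $u$ on $\mathbb G$, let $u_1^*\ge\dots\ge u_N^*$ be its ordered absolute values. Put
$$u_k^{**}=\frac1k\sum_{i\le k}u_i^*,\qquad |u|_r=\Big(\frac1N\sum_k(u_k^*)^r\Big)^{1/r}.$$
Let $\mathcal T_k$ be the set of functions $t:\mathbb G\to\{-1,0,1\}$ with exactly $k$ nonzero values. For $t\in\mathcal T_k$ write $[u,t]=k^{-1}\sum_{\mathbb G}tu$. Then $u_k^{**}=\max_{t\in\mathcal T_k}[u,t]$ is a norm.

A *$k$-test of $u$* is a $t\in\mathcal T_k$ that is supported on $k$ points where $|u|$ is largest and satisfies $tu=|u|$ there. Form $\mathcal T_{k,m}$ by choosing one $k$-test of each sum
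$$\sum_{i=1}^m\pm\cos(h_iw),\qquad 0\le h_i<N/4 .$$
With $\ell_k=\ln(eN/k)$ and $\xi_m=m\ln(e+eN/m)$, we have
$$\#\mathcal T_k\le e^{2k\ell_k},\qquad \#\mathcal T_{k,m}\le\binom{N+m}m\le e^{\xi_m}.$$

Let $K_1=K_1(K,\tau_2)$ be the constant of Lemma 5.1 below, and set
$$\delta(k,\xi)=K_1(z+z^2),\qquad\text{where } z^2=\frac{N(\xi+\ln n)}{nk}.$$
Define
$$U_k=\delta(k,k\ell_k),\qquad \Xi_k(S)=\min\Big\{U_k,\ \min_{1\le m\le n}\big(S\sqrt{\ell_k/m}+\delta(k,\xi_m)\big)\Big\}.$$
The quantity $\Xi_k(S)$ is nonincreasing in $k$ and nondecreasing in $S$.

*Step 1.* Let $v$ minimize $\|v\|_A$ among the cosine polynomials of degree less than $N/4$ that satisfy
$$(Y_j-v)_k^{**}\le U_k,\qquad |[Y_j-v,t]|\le\delta(k,\xi_m)\quad(k\le N,\ m\le n,\ t\in\mathcal T_{k,m}).\tag{2.5}$$
The constraints hold for $v=Y_j$. If there are several minimizers, take the one of least $L_2$ norm.

*Step 2.* Rank the grid points by decreasing $|v|$, breaking ties by a fixed rule. At the point of rank $k$, put $\hat F_j=v$ if $v_k^*>8\,\Xi_k(\|v\|_A)$, and $\hat F_j=0$ otherwise.

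*Step 3.* Extend $\hat F_j$ to the circle by
$$\mathcal V_j\hat F_j(w)=\frac1N\sum_{w'\in\mathbb G}\hat F_j(w')\sum_h\chi(2h/N)e^{\mathbf ih(w-w')}.$$
The estimator $\hat f$ is $\sum_{j\le J}\mathcal V_j\hat F_j$, truncated to $[0,\tau_2]$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is sufficiently large.

## 3 Main results and discussions

The four theorems hold for all $a,s>0$, $0<p,q\le\infty$ and $2\le r<\infty$. The first is a lower bound for arbitrary estimators.

**Theorem 3.1** *Put $\epsilon_n=1/n$ if $r<r_*$, and $\epsilon_n=\ln n/n$ otherwise. Then*
$$\inf_{\tilde f}R_r(\tilde f)\ge c\,\big(\epsilon_n^{\kappa}+n^{-\nu_r}\big).$$

**Theorem 3.2** *Put $\Lambda_n=1$ if $r<r_*$, and $\Lambda_n=(\ln n)^2$ otherwise. The estimator of Section 2.4, which depends on the class only through $K$ and $\tau_2$, satisfies*
$$R_r(\hat f)\le C\big(\Lambda_nn^{-\kappa}+n^{-\nu_r}\big).$$

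The two bounds agree up to constants if $r<r_*$ or $\nu_r<\kappa$. For $p\ge1$ we always have $r_*>2$, so
$$\inf_{\tilde f}R_2^2(\tilde f)\asymp R_2^2(\hat f)\asymp n^{-2\nu/(2\nu+1)}+n^{-2\nu_2}\qquad(p\ge1).\tag{3.1}$$
The last term is negligible when $a\ge1/2$.

Call an estimator *quadratic* if its value at each $w$ is a polynomial of degree at most two in $X$. Lag-window, kernel and multitaper estimators with nonrandom tuning are of this kind.

**Theorem 3.3** *The infimum of $R_r$ over quadratic estimators has exact order $n^{-\nu_r/(2\nu_r+1)}$.*

**Theorem 3.4** *Let the wavelet satisfy (2.2), and put $\nu_W=\max(s,a)$. Every sign-preserving wavelet rule satisfies*
$$R_2^2(\tilde f)\ge c\,n^{-2\nu_W/(2\nu_W+1)}.$$

**Remark 3.1** Consider the range of Li and Zhang: $a>1$, $p,q\ge1$ and $s>1/p$.

- If $s\ge a+1/2$, their exponent is optimal, and (3.1) removes the logarithm adaptively.
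- If $s<a+1/2$, their rate can be improved by a power of $n$. No choice of thresholds, or of a wavelet satisfying (2.2), achieves the minimax rate. This case includes every $s\le3/2$.
- If $s\le a$, then $\nu_W=\nu_2=a$, and no sign-preserving wavelet rule has a better rate than a lag-window estimator.

**Remark 3.2 (The mixed regime.)** Let $p<\infty$. Suppose that $s$ lies strictly between $a+1/2$ and $a+1/p$, and that $r$ lies strictly between $r_s$ and $r_b$. The minimum in (2.3) is then attained where the first two terms of $x$ cross, and
$$\kappa=\frac{2b-ps+2p(s-b)/r}{r_b-r_s}.$$
Deleting either term strictly lowers the minimum. So, when $\kappa\le\nu_r$, the rate is polynomially faster than the rate under **A1** alone. If $s>1/p$, it is also polynomially faster than the classical Besov rate. The regime occurs within the range of Li and Zhang for suitable $r>2$, and it occurs for the MISE when $p$ is small enough.

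**Remark 3.3 (The seasonal regime.)** For $p<r$ and $a<s<a+1/p$, the exponent $\nu_r=a+p(s-a)/r$ comes from the uncertainty inequality
$$\|g\|_r\le\|g\|_p^{p/r}\|g\|_A^{1-p/r}.$$
This inequality is nearly attained by seasonal processes, whose nonzero lags lie in an arithmetic progression. Such processes determine the rate of quadratic estimators. When $\nu_r<\kappa$, which requires $a<1/2$, they also determine the minimax rate, because their correlations can lie beyond lag $n$.

## 4 Implementation and numerical examples

Table 1 evaluates the formulas above; it is not a simulation. For $s<a$, condition **A1** implies a Besov bound, so the theorems also give the rates under **A1** without **A3**.

**Table 1:** Exponents $\alpha$ such that $R_r=n^{-\alpha}$, up to logarithms.

| $(a,s,p,r)$ | Regime | Minimax | Without **A3** | Quadratic |
|---|---|---|---|---|
| $(3/2,\,7/4,\,1,\,2)$ | $r<r_*$ | $2/5$ | $2/5$ | $13/34$ |
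| $(5/4,\,2,\,1,\,7)$ | mixed | $11/28$ | $7/18$ | $19/52$ |
| $(3/2,\,3,\,1/5,\,2)$ | mixed | $18/43$ | $2/5$ | $33/86$ |
| $(1/10,\,3/10,\,1,\,2)$ | seasonal | $1/5$ | $1/10$ | $1/7$ |

In the first row, sign-preserving wavelet rules cannot exceed the exponent $7/18$. In the second row, the classical Besov exponent is $8/21$.

Two questions remain open. Step 1 is a linear program with exponentially many constraints, and we do not give a fast algorithm. Also, the exact power of the logarithm is not determined when $r\ge r_*$ and $\kappa\le\nu_r$.

## 5 Proofs

We first prove an oracle inequality for one level, from which Theorem 3.2 follows. We then construct the processes used in the lower bounds.

**Lemma 5.1** *There is $C_0=C_0(K,\tau_2)$ such that, for $j\le J$, $t\in\mathcal T_k$ and $\xi>0$,*
$$P\Big\{|[Y_j-F_j,t]|>C_0\Big(\sqrt{\tfrac{N\xi}{nk}}+\tfrac{N\xi}{nk}\Big)\Big\}\le2e^{-\xi}.$$
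*If $K_1=6C_0$, then the event $\Omega$ that $v=F_j$ satisfies (2.5) for every $j\le J$ has probability at least $1-Cn^{-2}$.*

**Proof:** Put $\mathcal K(w)=\sum_h\chi_j(h)(1-|h|/n)^{-1}e^{\mathbf ihw}$. For $j\ge1$, the coefficients are a compactly supported function of $h/2^j$ with two uniformly bounded derivatives. Summation by parts gives
$$|\mathcal K(w)|\le CN(1+N|w|)^{-2},\qquad |w|\le\pi.$$
This bound is trivial for $j=0$.

Let $\sigma$ be the even part of $N^{-1}\sum_{w'\in\mathbb G}t(w')\mathcal K(\cdot-w')$. Then $\|\sigma\|_\infty\le C$ and $\|\sigma\|_1\le Ck/N$. Moreover
$$\frac kN[Y_j,t]=\frac1{2\pi n}X^T\mathbf T(\sigma)X.$$
Write $X=\Phi Z$, where $\|\Phi\|^2=\|\mathbf T(2\pi f)\|\le2\pi\tau_2$. The matrix $B=\Phi^T\mathbf T(\sigma)\Phi$ satisfies $\|B\|\le C$ and $\|B\|_{HS}^2\le Cnk/N$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, with probability at least $1-2e^{-\xi}$,
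$$|Z^TBZ-EZ^TBZ|\le CK^2\big(\|B\|_{HS}\sqrt\xi+\|B\|\xi\big).$$
It extends to infinitely many $Z_l$ by truncation. This proves the first claim.

For the second claim, apply the first with $6(k\ell_k+\ln n)$ on $\mathcal T_k$ and with $6(\xi_m+\ln n)$ on $\mathcal T_{k,m}$. Then take a union bound over the tests and over the $O(n^3)$ triples $(j,k,m)$. ∎

**Lemma 5.2** *Let $u$ be a cosine polynomial of degree less than $N/4$, and fix $k,m$. There are a function $u_0$ and a $k$-test $t\in\mathcal T_{k,m}$ of $u_0$ such that*
$$(u-u_0)_k^{**}\le2\|u\|_A\sqrt{\ell_k/m}.$$

**Proof:** Put $S=\|u\|_A$. The function $u$ is the expectation of a random function of the form $\pm S\cos(hw)$. Let $u_0$ be the average of $m$ independent copies. By the inequalities of Jensen and Hoeffding, for $\theta>0$,
$$E\exp\{\theta(u-u_0)_k^{**}\}\le\frac1k\sum_{w\in\mathbb G}Ee^{\theta|u(w)-u_0(w)|}\le\frac{2N}k\,e^{\theta^2S^2/(2m)}.$$
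Optimizing over $\theta$ gives $E(u-u_0)_k^{**}\le S\sqrt{2\ell_k/m}$. Some realization satisfies the stated bound. Since $u_0$ is a nonnegative multiple of a sum of $m$ signed cosines, $\mathcal T_{k,m}$ contains a $k$-test of it. ∎

The next lemma shows that the estimator uses, at each rank, the better of the two descriptions of $F_j$.

**Lemma 5.3** *Fix $j\le J$, write $F=F_j$, and put $\bar F_k=\min\{F_k^*,\Xi_k(\|F\|_A)\}$. On $\Omega$,*
$$|\hat F_j-F|_r\le C\,|\bar F|_r .$$

**Proof:** Put $u=v-F$, $\Xi_k=\Xi_k(\|F\|_A)$ and $\hat\Xi_k=\Xi_k(\|v\|_A)$. Since $F$ satisfies (2.5), we have $\|v\|_A\le\|F\|_A$, and hence $\hat\Xi_k\le\Xi_k$. Also,
$$u_k^{**}\le2U_k,\qquad |[u,t]|\le2\delta(k,\xi_m)\quad(t\in\mathcal T_{k,m}).$$
Apply Lemma 5.2 to $u$. We get
$$u_k^{**}\le[u,t]+2(u-u_0)_k^{**}\le2\delta(k,\xi_m)+8\|F\|_A\sqrt{\ell_k/m}.$$
Therefore
$$u_k^*\le u_k^{**}\le8\,\Xi_k.\tag{5.1}$$

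Next let $0\le\lambda\le v_k^*$, and put $H=\min(|F|,|u|+\lambda)$. We claim that
$$\lambda\le4\hat\Xi_k+2H_k^{**}.\tag{5.2}$$
Let $t$ be a $k$-test of some function $v_0$. The map $\min(\cdot,\lambda)$ is monotone and 1-Lipschitz. Comparing the support of $t$ with $k$ points where $|v|\ge\lambda$ gives
$$\frac1k\sum_{t\ne0}\min(tv,\lambda)\ge\frac1k\sum_{t\ne0}\min(|v_0|,\lambda)-(v-v_0)_k^{**}\ge\lambda-2(v-v_0)_k^{**}.$$

At every point of the support, $tu\ge\min(tv,\lambda)-2H$. Indeed, if $H=|F|$, use $tu\ge tv-|F|$. If $H=|u|+\lambda$, use $tu\ge-|u|$. Averaging over the support, we obtain
$$\lambda\le[u,t]+2(v-v_0)_k^{**}+2H_k^{**}.$$
Taking first $v_0=v$, and then $v_0$ from Lemma 5.2 for each $m$, proves (5.2).

Write $\hat F=\hat F_j$. If $\hat F_k^*>0$, then $\hat F_k^*=v_{k'}^*$ for some retained rank $k'\ge k$. Apply (5.2) at rank $k'$, with
$$\lambda=\min(v_{k'}^*,8\,\Xi_k)\ge8\hat\Xi_{k'}.$$
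This gives $\lambda\le4H_{k'}^{**}\le4H_k^{**}$. For $i\le k$, (5.1) gives $H_i^*\le\min(F_i^*,16\,\Xi_i)\le16\bar F_i$. Consequently
$$\min(\hat F_k^*,\Xi_k)\le64\,\bar F_k^{**}.$$

The $k$th largest discarded value has rank at least $k$, so $(v-\hat F)_k^*\le8\,\Xi_k$. Now use the identity $\hat F-F=u-(v-\hat F)$ and the inequality $(g+g')^*_{2k-1}\le g_k^*+g_k'^*$. They yield
$$(\hat F-F)^*_{2k-1}\le\min\{\hat F_k^*+F_k^*,\ 16\,\Xi_k\}\le C\bar F_k^{**}.$$
Hardy's inequality completes the proof. ∎

**Proof of Theorem 3.2.** By **A1** and **A4**,
$$\sum_{h\ge m}|\gamma(h)|\le\Big(\sum_i|\varphi_i|\Big)Mm^{-a}\le Cm^{-a}.$$
Thus $\|F_j\|_A\le CN^{-a}$, while **A3** gives $\|F_j\|_p\le CN^{-s}$. By (2.1) and Hölder's inequality, these imply
$$\|F_j\|_\infty\le CN^{-\nu_\infty},\qquad \|F_j\|_r\le CN^{-\nu_r}.\tag{5.3}$$

The operator $\mathcal V_j$ reproduces $F_j$ from its grid values. Its kernel has the same decay as $\mathcal K$, so $\|\mathcal V_ju\|_r\le C|u|_r$. Lemma 5.3 therefore gives, on $\Omega$,
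$$\|\hat f-f\|_r\le C\sum_{j\le J}|\bar F^{(j)}|_r+Cn^{-\nu_r},\tag{5.4}$$
where $\bar F^{(j)}$ is the sequence $\bar F$ at level $j$. The complement of $\Omega$ contributes $O(n^{-2})$ to the squared risk.

Put $\mu=k/N$. We have three bounds:
$$\bar F_k\le C\min\{N^{-s}\mu^{-1/p},\,N^{-\nu_\infty}\},\tag{5.5}$$
$$\bar F_k\le C\Big\{\frac Nn\Big(\ell_k+\frac{\ln n}k\Big)\Big\}^{1/2},\tag{5.6}$$
$$\bar F_k\le C(N^{2a}n\mu)^{-1/4}\Big\{\ell_k+\frac{\xi_m+\ln n}m\Big\}^{1/2},\qquad m=\lceil N^{-a}\sqrt{n\mu}\,\rceil.\tag{5.7}$$
The first follows from (2.1) and (5.3). It shows that $\bar F_k\le C$, so the term $z^2$ in $\delta$ can be dropped at the cost of a constant. The bound $\bar F_k\le U_k$ then gives (5.6). If $N^{-a}\sqrt{n\mu}>1$, then (5.7) follows by inserting the stated $m$ in $\Xi_k$. Otherwise it follows from $\bar F_k\le CN^{-a}$.

*The general case.* For a large constant $C$, the number $\lambda=\bar F_k/(C\sqrt{\ln n})$ satisfies
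$$n\lambda^2\le N,\qquad \lambda\mu^{1/p}\le N^{-s},\qquad \lambda\le N^{-\nu_\infty},\qquad \lambda^4\mu\le N^{-2a}/n.$$
Assume $\lambda>0$, and replace $N$ by $n\lambda^2$ in the last three inequalities. With $\mu=n^{-y}$, they say exactly that $\lambda\le n^{-x(y)}$. Hence $\lambda\mu^{1/r}\le n^{-\kappa}$, and
$$|\bar F|_r^r\le C(\ln n)^{r/2}n^{-\kappa r}\sum_{k\le N}\frac1k .$$
There are $O(\ln n)$ levels, so the sum in (5.4) is at most $C(\ln n)^2n^{-\kappa}$.

*The case $r<r_*$.* Put $N_0=n^{1/(2\nu+1)}$, so that $n^{-\kappa}=\sqrt{N_0/n}$. By (5.6), the levels with $N\le\sqrt{N_0}$ contribute $o(n^{-\kappa})$.

At the other levels, $\ln n\le Ck\ell_k$ and $\ln n\le C\xi_m$. Write $N=\rho N_0$. Then (5.6) becomes
$$\bar F_k\le Cn^{-\kappa}\sqrt{\rho\ell_k}.\tag{5.8}$$
Thus $|\bar F|_r\le Cn^{-\kappa}\sqrt\rho$, which is summable over the levels with $\rho\le1$. For $\rho>1$, at least one of the following two cases applies.

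If $\nu=s$ and $r<r_s$, then (5.5) gives
$$\bar F_k\le Cn^{-\kappa}\rho^{-s}\mu^{-1/p}.$$
Choose $\vartheta$ with $1/(2s+1)<\vartheta<\min(1,p/r)$.

If $\nu=b$ and $r<r_b$, then $N/m\le\rho^{1+a}\mu^{-1/2}$, and (5.7) gives
$$\bar F_k\le Cn^{-\kappa}\rho^{-a/2}\mu^{-1/4}\{\ell_k\ln(e\rho)\}^{1/2}.$$
Choose $\vartheta$ with $1/(a+1)<\vartheta<\min(1,4/r)$.

In either case, take the geometric mean of this bound and (5.8), with weights $\vartheta$ and $1-\vartheta$. The resulting power of $\rho$ is negative, and the power of $\mu$ exceeds $-1/r$. Therefore $|\bar F|_r\le Cn^{-\kappa}\rho^{-c}$, which is summable over the remaining levels. ∎

From now on the innovations are standard Gaussian.

**Lemma 5.4** *There is $c_0>0$ with the following property. Let $g$ be a real even trigonometric polynomial with frequencies in the flat band of level $j$. Suppose that*
$$\|g\|_A\le c_02^{-ja},\qquad \|g\|_p\le c_02^{-js}.$$
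*Then $(1+g)/(2\pi)$ is the spectral density of a process satisfying* **A1**–**A4**, *and $\|g\|_\infty\le1/2$.*

**Proof:** For small $c_0$, conditions **A3** and **A4** are immediate. The norm $\|g\|_{(a)}=\sum_h(1+|h|)^a|c_h(g)|$ is submultiplicative, and $\|g\|_{(a)}\le c_0$.

Let $\Pi$ keep the positive frequencies and half of the constant term. The function $\varphi=\exp\{\Pi\ln(1+g)\}$ has real coefficients, has no negative frequencies, and satisfies $|\varphi|^2=1+g$. The power series of the logarithm and the exponential give
$$\|\varphi-1\|_{(a)}\le(1-c_0)^{-1}-1\le M.$$
This implies **A1**. ∎

Fix an integer $L\ge\max(1,1/p)$, and put
$$D_T(w)=\Big\{\frac{\sin(Tw/2)}{T\sin(w/2)}\Big\}^{2L}.$$
For integers $T,d\ge1$, let $j$ be the least integer with $2^{j-2}\ge(2L+1)Td$. Let $\mathcal H$ consist of the $Td$ consecutive integers starting at $2^{j-1}+LTd$. For $h\in\mathcal H$, define the comb
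$$\Gamma_h(w)=\cos(hw)\,D_T(dw).$$

**Lemma 5.5** *The frequencies of $\Gamma_h$ lie in the flat band of level $j$, and $2^j\asymp Td$. Moreover,*
$$\|\Gamma_h\|_A\le1,\qquad \|\Gamma_h\|_\theta\le T^{-1/\theta}\ \ (\theta\ge1/L),\qquad \|\Gamma_h\|_2^2\ge\frac1{4LT}.$$
*For $m>0$ we have $|c_m(\Gamma_h)|\le1/T$, and $c_m(\Gamma_h)=0$ unless $m\equiv h\pmod d$.*

**Proof:** The function $D_T$ is the $L$th power of the Fejér kernel normalized to equal one at zero. That kernel takes values in $[0,1]$, has mean $1/T$, and has nonnegative Fourier coefficients. Hence $\|D_T\|_\theta\le T^{-1/\theta}$ for $\theta\ge1/L$.

The coefficients of $D_T$ are nonnegative, are at most $1/T$, sum to one, and number fewer than $2LT$. In particular $\|D_T\|_2^2\ge1/(2LT)$. Dilation by $d$ preserves all these norms. Multiplication by $\cos(hw)$ produces two disjoint shifted copies of the spectrum, each with weight $1/2$. ∎

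Given a real $N\ge1$, let $y$ attain the minimum in (2.4), and choose
$$T=\lceil N^y\rceil,\qquad d=\lceil N^{1-y}\rceil,\qquad \lambda=N^{-\max(a,s-y/p)}.\tag{5.9}$$
Then $N\le Td\le4N$ and $\lambda T^{-1/r}\asymp N^{-\nu_r}$. Also $\lambda\le N^{-a}$ and $\lambda T^{-1/p}\le N^{-s}$. We write $r'=r/(r-1)$.

**Proof of Theorem 3.1.** *The seasonal term.* Use (5.9) with $N=n$, and put $g=\varepsilon\lambda\Gamma_h$. For a small fixed $\varepsilon$, Lemma 5.4 applies.

All frequencies of $g$ have modulus at least $n$. Hence $X$ has the same law under $(1+g)/(2\pi)$ as under white noise. Every estimator therefore has $R_r\ge\|g\|_r/(4\pi)$. By Hölder's inequality and Lemma 5.5,
$$\|g\|_r\ge\frac{\|g\|_2^2}{\|g\|_{r'}}\ge c\lambda T^{-1/r}\ge cn^{-\nu_r}.$$

*The term $\epsilon_n^\kappa$.* Take a minimizer $y$ of (2.3), with $y=0$ if $r<r_*$ and $y>0$ otherwise. Now put
$$\lambda=\epsilon_n^{x(y)},\qquad \mu=\epsilon_n^y,\qquad N=\lambda^2/\epsilon_n.$$
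Since $x(y)<1/2$, we have $N\to\infty$. The definition of $x$ gives
$$\lambda\mu^{1/p}\le N^{-s},\qquad \lambda\mu^{1/2}\le N^{-b},\qquad \lambda\le N^{-\nu_\infty}.\tag{5.10}$$

We check that $\mu N\ge1$. This is clear if $y=0$. If $y>0$, a strictly decreasing term must attain the maximum in $x(y)$, since otherwise a smaller $y$ would lower the objective. So one of the first two inequalities in (5.10) is an equality, with $p<\infty$ if it is the first. Combining that equality with the third inequality gives $\mu\ge1/N$.

Put $N_1=4\lceil N\rceil$ and $k=\lceil\mu N\rceil\le N_1/4$. By Massart (2007, Lemma 4.10), there is a set $\mathcal W\subset\{0,1\}^{N_1}$ of vectors with exactly $k$ ones, at mutual Hamming distances greater than $k/2$, such that
$$\ln\#\mathcal W\ge0.2\,k\ln(N_1/k).$$
In both cases of the definition of $\epsilon_n$, the right side is at least $c\,kn\epsilon_n$ and tends to infinity.

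Take $T=4N_1$, $d=1$, and $h\in\mathcal H$ divisible by $T$. With $w_i=2\pi i/T$, define
$$g_\omega(w)=\varepsilon\lambda\sum_{i=1}^{N_1}\omega_i\{\Gamma_h(w-w_i)+\Gamma_h(w+w_i)\},\qquad \omega\in\mathcal W.$$
The $T$ translates of the normalized Fejér kernel by multiples of $2\pi/T$ sum to one, so $|g_\omega|\le\varepsilon\lambda$. Subadditivity of $\|\cdot\|_\theta^\theta$ for $\theta\le1$, and interpolation for $\theta>1$, give
$$\|g_\omega\|_\theta\le\varepsilon\lambda\mu^{1/\theta}\qquad(\theta\ge1/L).$$
By the Cauchy–Schwarz inequality and (5.10),
$$\|g_\omega\|_A\le C\sqrt N\,\|g_\omega\|_2\le C\varepsilon N^{-a}.$$
Thus Lemma 5.4 applies for small $\varepsilon$.

Since $g_\omega(w_i)=\varepsilon\lambda\omega_i$, inequality (2.1) shows that the functions $g_\omega$, together with the zero function, are separated in $L_r$ by
$$c\varepsilon\lambda\mu^{1/r}=c\varepsilon\,\epsilon_n^\kappa.$$

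Under $g_\omega$, the covariance matrix of $X$ is $I+\mathbf T(g_\omega)$, and $\|\mathbf T(g_\omega)\|\le1/2$. Its Kullback–Leibler divergence from white noise is therefore at most
$$\tfrac12\|\mathbf T(g_\omega)\|_{HS}^2\le\tfrac12n\varepsilon^2\lambda^2\mu\le\varepsilon^2kn\epsilon_n.$$
For small $\varepsilon$ this is at most $\frac1{16}\ln\#\mathcal W$. The Fano-type bound of Tsybakov (2009, Theorem 2.5) then shows that, for any estimator, the error is at least half the separation with probability at least $c$ under one of these hypotheses. ∎

**Proof of Theorem 3.3.** *Upper bound.* Lemma 5.1 with $k=1$ bounds the $L_r$ norm of the random variable $Y_j(w)-F_j(w)$ by $C\sqrt{2^j/n}$ at each grid point. Since $Y_j-F_j=\mathcal V_j(Y_j-F_j)$, (5.3) gives
$$R_r\Big(\sum_{j\le j_0}Y_j\Big)\le C\big(\sqrt{2^{j_0}/n}+2^{-j_0\nu_r}\big).$$
Choose $2^{j_0}\asymp n^{1/(2\nu_r+1)}$.

*Lower bound.* Let $\tilde f$ be quadratic, with $R=R_r(\tilde f)<\infty$. Write its quadratic part as $X^TB(w)X$, with $B(w)$ symmetric. Its variance under white noise gives
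$$2\int\|B(w)\|_{HS}^2\,\frac{dw}{2\pi}\le R^2.$$
Passing from white noise to the spectrum $(1+g)/(2\pi)$ changes its expectation by
$$\mathcal Lg(w)=\operatorname{tr}\{B(w)\mathbf T(g)\}.$$
Since $|\mathcal Lg(w)|\le\sqrt n\,\|B(w)\|_{HS}\|g\|_2$, the operator $\mathcal L$ on real even functions satisfies $\|\mathcal L\|_{HS}^2\le nR^2$. For every $g$ admitted by Lemma 5.4, comparing the two biases gives
$$\|g/(2\pi)-\mathcal Lg\|_r\le2R.$$

Use (5.9) with $N=n^{1/(2\nu_r+1)}$. Let $h$ be uniform on $\mathcal H$, let $\phi$ be independent of $h$ and uniform on $[-\pi,\pi]$, and put
$$g(w)=\varepsilon\lambda\{\Gamma_h(w-\phi)+\Gamma_h(w+\phi)\}.$$
Lemma 5.4 applies for a small fixed $\varepsilon$. By Lemma 5.5,
$$E\|g\|_2^2\ge c\lambda^2/T,\qquad \|g\|_{r'}\le C\lambda T^{-1/r'}.$$

Averaging over $\phi$ makes the cosine coefficients of $g$ orthogonal. A given frequency occurs for at most a fraction $1/d$ of the values of $h$. So each coefficient has second moment at most $C\lambda^2/(T^2d)$, and only $O(N)$ frequencies occur. The Cauchy–Schwarz inequality, applied to the diagonal of $\mathcal L$, gives
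$$E\langle g,\mathcal Lg\rangle\le\frac{C\lambda^2}{T^2d}\sqrt N\,\|\mathcal L\|_{HS}\le\frac{C\lambda^2}TR\sqrt{n/N}.$$

Taking expectations in $\|g\|_2^2/(2\pi)\le\langle g,\mathcal Lg\rangle+2R\|g\|_{r'}$, we conclude that
$$R\ge c\min\{\sqrt{N/n},\ \lambda T^{-1/r}\}\ge cn^{-\nu_r/(2\nu_r+1)}.\qquad∎$$

**Proof of Theorem 3.4.** Let $h\asymp n^{1/(2\nu_W+1)}$ be a power of two, and put $g(w)=\varepsilon h^{-\nu_W}\cos(hw)$. Lemma 5.4 applies to $f=(1+g)/(2\pi)$ for small $\varepsilon$. By (2.2),
$$|c_l(\Psi_{jk})|\le C2^{-j/2}\min(|l|/2^j,\,2^j/|l|).\tag{5.11}$$
Hence the coefficients $\beta_{jk}=\langle f,\Psi_{jk}\rangle$ satisfy
$$|\beta_{jk}|\le C\varepsilon h^{-\nu_W-1/2}\le C\varepsilon n^{-1/2},\qquad \sum_{j,k}\beta_{jk}^2\asymp\varepsilon^2h^{-2\nu_W}.$$

Let $\Psi^-$ denote the reflection of $\Psi$, and let $\Psi^e$ be its even part. With indices modulo $2^j$,
$$\langle\Psi_{jk},\Psi_{jk}^-\rangle=\langle\Psi_{j,2k},\Psi_{j0}^-\rangle.$$
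By Bessel's inequality, the squares of these numbers sum over $k$ to at most two. So $\|\Psi_{jk}^e\|_2^2\ge1/4$ for all but at most eight values of $k$ at each level.

Call $(j,k)$ *good* if $\|\Psi_{jk}^e\|_2^2\ge1/4$ and $2^j\le\sqrt{nh}$. By (5.11), the other pairs carry a fraction $O(1/h+h/n)$ of $\sum\beta_{jk}^2$. The good pairs therefore carry at least half.

Fix a good pair. Let $B=\mathbf T(\Psi_{jk}^e)$, and let $Q$ be the centering projection, so that
$$\hat\beta_{jk}=(2\pi n)^{-1}X^TQBQX.$$
From (5.11),
$$\|B\|\le C2^{j/2}\ln n=o(\sqrt n),\qquad \|B\|_{HS}^2\ge\frac n2\Big(\frac14-\frac{C2^j}n\Big).$$
The difference $QBQ-B$ is a sum of two matrices of rank at most one and norm at most $\|B\|$. The covariance matrix of $X$ has eigenvalues in $[1/2,3/2]$. It follows, uniformly over good pairs, that
$$E\hat\beta_{jk}=(1-h/n)\beta_{jk}+o(n^{-1/2}),\qquad \operatorname{Var}\hat\beta_{jk}\ge c/n,$$
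where $c$ does not depend on $\varepsilon$.

A centered Gaussian quadratic form $W$ with variance $\sigma^2$ satisfies $EW^4\le15\sigma^4$. Hölder's inequality gives $EW_+=EW_-\ge\sigma/8$. By the Cauchy–Schwarz inequality, each of the events $W>\sigma/16$ and $W<-\sigma/16$ then has probability at least $1/256$.

Choose $\varepsilon$ so small that $|E\hat\beta_{jk}|$ is less than one sixteenth of the standard deviation of $\hat\beta_{jk}$. If $\beta_{jk}\ne0$, then $\hat\beta_{jk}\beta_{jk}<0$ with probability at least $1/256$. On this event, a sign-preserving rule errs by at least $|\beta_{jk}|$ in that coordinate. Parseval's identity now gives
$$E\|\tilde f-f\|_2^2\ge\frac1{256}\sum_{(j,k)\text{ good}}\beta_{jk}^2\ge cn^{-2\nu_W/(2\nu_W+1)}.\qquad∎$$
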